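# Learning Group Environments with Hidden Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent explores a finite environment whose actions are permutations, and it observes only arbitrary names of states. We ask how the time needed to learn the environment exactly depends on its symmetries, when these are unknown to the agent. If the $n$ states fall into $m$ orbits under the automorphism group, then a randomized learner succeeds in
$$f(n,m)=\sqrt n+\min\{m^2,\sqrt{mn}\}$$
steps, times a factor polynomial in $\log n$, the number of actions, the diameter, and the longest cycle of an action. This holds for a single walk without resets, and for short episodes with random, repeatable starts. For episodes of polylogarithmic length we prove a lower bound that matches $f(n,m)$ up to polylogarithmic factors for every $m$. For a single walk we prove a matching lower bound when $m\le n^{1/4}$. If the actions need not be permutations, a single walk may need $\Omega(n/\log n)$ steps, even with $O(\log n)$ orbits and polylogarithmic diameter.

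## 1 Introduction

Can an agent profit from structure that its input representation conceals? Bartók, Szepesvári and Zilles [6] raised this question for an agent that moves in a deterministic environment and sees nothing but arbitrary state names. They asked for learning that ends long before all states are visited, in a time that scales with the amount of structure present. Their definition of a group environment admits every permutation automaton. Their results concern the most structured case, in which the states are the elements of a group and the environment looks the same from every state.

We study the whole range between this case and that of no structure at all. Our measure is the number $m$ of orbits of the automorphism group. An environment with $n$ states and $N$ automorphisms has $m=n/N$. Cayley graphs have $m=1$, and asymmetric environments have $m=n$. For an example in between, take the Pancake Puzzle with $d$ pieces and make half of them indistinguishable. Renaming the other pieces is a symmetry, so $m\le 2^d=n^{o(1)}$.

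If each name displayed the orbit of the state and its position in that orbit, it would suffice to try every action once per orbit. With arbitrary names, the agent knows neither the symmetry group nor which states are alike.

### 1.1 The approach of learning with hidden symmetry

Our main result (Theorem 1) is that about $f(n,m)$ steps suffice. This function has three regimes.

| orbits | symmetries | order of $f(n,m)$ |
|---|---|---|
| $m\le n^{1/4}$ | $N\ge n^{3/4}$ | $\sqrt n$ |
| $n^{1/4}\le m\le n^{1/3}$ | $n^{2/3}\le N\le n^{3/4}$ | $n^2/N^2$ |
| $m\ge n^{1/3}$ | $N\le n^{2/3}$ | $n/\sqrt N$ |

The bound carries a factor polynomial in $\log n$, the number $k$ of actions, the diameter $D$, and the longest cycle $\sigma$ of an action. When these are small, any $N$ unknown symmetries save a factor of about $\sqrt N$, and $n^{1/4}$ orbits cost no more than one. Some dependence on $D$ is unavoidable, as the dihedral groups of [6] show. We count interactions with the environment and do not bound computation time.

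The learner finds short experiments that recognize a single orbit. It uses this orbit as a landmark to map the others, and learns the group acting on the landmark from random relations. The difficulty is that it must work with a candidate landmark that may still consist of many orbits. We show that every failure either halves the candidate or yields a new generator.

All three regimes are optimal for learners whose episodes have polylogarithmic length (Theorem 2). For one unbounded walk we prove only $\Omega(\sqrt n+m)$, which is tight in the first regime. Finally, without the group assumption a single walk can gain almost nothing from symmetry (Theorem 3).

### 1.2 Related work

The closest work is [6]. It proves efficient learnability for special groups with special generators, all with $m=1$. Rivest and Schapire [14] learn every permutation automaton in time polynomial in its diversity, which is $n$ when states have distinct names. Standard algorithms for the centralizer of a permutation group [15] take the permutations as explicit input. We know of no earlier $o(n)$ bound in terms of the number of orbits.

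For groups with a multiplication oracle, Bshouty [7] determines the structure of an Abelian group with about $\sqrt n$ operations. Balister, Illingworth, Scott and Tamitegama [5] recover the labelled table of any group with $(1+o(1))n$ queries. The benefit of known symmetries in reinforcement learning is studied in [12], and hidden symmetries of linear bandits in [17]. A cost of the form $\sqrt{mn}$ also arises for $m$ discrete logarithms in a generic group of order $n$ [11, 19].

Several of our tools are borrowed. We separate states by tests as in [3], keep the smaller half as in [10], and grow cubes of generators as in [4]. Our charts are a form of Schreier rewriting [15]. The lower bounds use Simon's problem [16], random voltage graphs [9], and an exposure argument of the kind used in [8].

## 2 Preliminaries

An *environment* consists of a finite set $S$ of states, a set $A$ of $k$ actions, and a map $s\mapsto sa$ on $S$ for each $a\in A$. Every state is assumed to be reachable from every other.

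**Definition 1 (Group environment).** An environment is a *group environment* if every action permutes $S$.

In a group environment, *words* are formed from the actions and their inverses, and $\varepsilon$ is the empty word. The *diameter* is the least $D$ such that any two states are joined by a word of length at most $D$. We write $\sigma$ for the greatest length of a cycle of an action. A word $w$ is *closed at* $s$ if $sw=s$. The words closed at one state determine the environment up to isomorphism.

**Definition 2 (Orbits).** An *automorphism* is a bijection $\gamma$ of $S$ with $\gamma(sa)=\gamma(s)a$ for all $s$ and $a$. An *orbit* is an orbit of the group of all automorphisms.

An automorphism is determined by the image of one state, so all orbits have the same size. Actions map orbits to orbits. Whether a word is closed at $s$ depends only on the orbit of $s$.

We use the following known results.

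- *Schreier's lemma* [15]. If a group acts transitively, with diameter at most $\Delta$ with respect to given generators, then each stabilizer is generated by words of length at most $2\Delta+1$.
- *Hitting times* [1]. In a connected multigraph with $e$ edges and diameter $D$, all expected hitting times of the simple random walk are at most $2eD$.
- *Counting groups* [13]. There are $\exp(O(\log^3n))$ groups of order at most $n$, up to isomorphism. This relies on the classification of finite simple groups.
- *Matrix Hoeffding inequality* [18]. The average of $k$ independent symmetric $n\times n$ matrices of norm at most 1 is within $1/2$ of its mean in norm, except with probability $2ne^{-\Omega(k)}$.

## 3 A model for learning with hidden symmetry

A learner is a randomized algorithm that is given $A$ and sees the name of the current state. Names are distinct and otherwise arbitrary.

**Definition 3 (Walks and episodes).** In the *walk model* of [6], the learner starts at a state $s_0$, and each step is an action from $A$. In the *episodic model with horizon $H$*, a step is either an action or the beginning of an episode. At the learner's choice, an episode begins at a uniformly random state or at the initial state of an earlier episode. It contains at most $H$ actions.

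**Definition 4 (Identification).** A learner *identifies* an environment if it stops and outputs an isomorphic transition table. In the walk model it must also mark $s_0$.

Such a table solves the word problem, which is the goal set in [6].

To execute $a^{-1}$, the learner repeats $a$ until the current name returns, and then goes around the cycle again, stopping one step early. This takes fewer than $2\sigma$ steps. So it can run any word and undo it. In upper bounds we therefore count *letters*, at a loss of a factor $O(\sigma)$.

Our first lemma shows that all orbits can be visited evenly before any of them can be recognized.

**Lemma 1.** *Let a group environment have $m_0\le m$ orbits and diameter at most $D$, and let $0<\delta\le1/2$. Put $T_0=\lceil c\,m(kD)^2\log(m/\delta)\rceil$ for a large constant $c$. Take either the first $T_0$ states of a walk with uniformly random letters, or $T_0$ independent uniform states. With probability at least $1-\delta/2$, every orbit contains between $3T_0/(4m_0)$ and $5T_0/(4m_0)$ entries of this list.*

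*Proof.* For independent states this is Chernoff's bound.

The walk projects to the simple random walk on a $2k$-regular multigraph whose vertices are the orbits. Its expected hitting times are at most $2km_0D$. By Markov's inequality and the Markov property, a hitting or return time exceeds $1+4km_0Di$ with probability at most $2^{-i}$. The return times to a fixed orbit are independent with mean $m_0$.

By Bernstein's inequality, the $j$-th visit to that orbit therefore occurs between times $0.9jm_0$ and $1.1jm_0$, except with probability $O(\exp(-\Omega(j/(kD)^2)))$. Apply this with $j=\lceil 3T_0/(4m_0)\rceil$ and $j=\lfloor 5T_0/(4m_0)\rfloor$, and sum over the orbits. □

We call this list the *panel*. In either model the learner can revisit all its entries at cost $O(T_0)$.

## 4 An analysis of learning with hidden symmetry

**Theorem 1.** *Let $n\ge2$, $1\le m\le n$, $D\ge 1$ and $0<\delta\le 1/2$ be given, and put $\lambda=kD\log_2(n/\delta)$. Every group environment with $k$ actions, at most $n$ states, at most $m$ orbits and diameter at most $D$ can be identified with probability at least $1-\delta$ in*
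$$\sigma\,\lambda^{O(1)}\left(\sqrt n+\min\{m^2,\sqrt{mn}\}\right)$$
*steps, by one learner in each of the following settings:*

1. *the walk model;*
2. *the episodic model with a horizon $\sigma\lambda^{O(1)}$.*

A word is *short* if its length is $\lambda^{O(1)}$. The learner draws a panel and then works in $O(\lambda^2)$ rounds. Each round calls $O(1)$ randomized subroutines, which we amplify to failure probability $\delta/\lambda^{c}$ for a large constant $c$. We describe a run in which nothing fails. A run that exceeds the stated bound is cut off.

### 4.1 Two ways of making progress

The learner keeps a panel entry $u$, called the *base*, and a list $\Sigma$ of short words, initially empty. These define the *class*
$$C=\{x\in S:\ \text{each }\tau\in\Sigma\text{ is closed at }x\text{ iff it is closed at }u\},$$
which is a union of orbits. Let $\beta$ be the fraction of panel entries in $C$, and put
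$$J=\lceil 3/\beta\rceil,\qquad B=\lceil 4\beta n/3\rceil .$$
Lemma 1 gives $4\beta/5\le |C|/|S|\le 4\beta/3$ and $\beta\ge 3/(4m)$. Hence
$$|C|\le B,\qquad J|C|\ge 2|S|,\qquad J\le 4m,\qquad \beta J\le4,\qquad BJ\le 11n. \tag{1}$$

To *inspect* a word is to run it from every panel entry in $C$. The panel meets every orbit, so this reveals whether the word is closed at all, some or none of the states of $C$. Inspecting $g\tau g^{-1}$ for all $\tau\in\Sigma$ likewise reveals whether $Cg\cap C\ne\emptyset$. Since $\beta J\le4$, inspecting $J\lambda^{O(1)}$ short words costs $m\lambda^{O(1)}$ letters.

The learner also keeps a list of *generators* $g_1,\dots,g_t$, initially empty. These are words of length at most $2D+1$ with $Cg_i=C$. A *cube word* is a word $g_1^{e_1}\cdots g_t^{e_t}$ with all $e_i\in\{0,1\}$. Let $\nu$ be the law of $up$ for a uniformly random cube word $p$, and let $\nu g$ be the law of $upg$. The support of $\nu$ lies in $C$.

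**Definition 5 (Splitters and leads).** A *splitter* is a word closed at some but not all states of $C$. A word $g$ of length at most $2D+1$

- is *far* if $\nu g$ and $\nu$ have total variation distance greater than $1/2$;
- is *novel* if it is far or $Cg\neq C$;
- *meets* $C$ if $Cg\cap C\ne\emptyset$;
- is a *lead* if it is novel and meets $C$.

The last four properties pass from $g$ to $g^{-1}$.

Given a splitter, the learner uses it to divide the panel entries in $C$ into two nonempty parts. It picks a new base in the smaller part, adds the splitter to $\Sigma$, and discards the generators.

Given a lead $g$, it inspects $g\tau g^{-1}$ for all $\tau\in\Sigma$. If one of these is a splitter, it proceeds as above. Otherwise the truth of "$xg\in C$" is the same for all $x\in C$. Since $g$ meets $C$, we get $Cg=C$. Since $g$ is novel, it is then far, and the learner appends it to the generators.

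**Lemma 2.** *At all times $t\le8\ln n$ and $|\Sigma|=O(\lambda)$. At most $O(\lambda^2)$ splitters and leads are processed.*

*Proof.* A split at least halves the number of panel entries in $C$, so there are at most $\log_2T_0=O(\lambda)$ splits.

Appending a far word $g$ replaces $\nu$ by $(\nu+\nu g)/2$. The laws $\nu$ and $\nu g$ have equal entropy, so the gain in entropy is their mean relative entropy with respect to this mixture. Each has distance more than $1/4$ from the mixture. By Pinsker's inequality the gain is at least $1/8$. The entropy never exceeds $\ln n$. □

A splitter obtained from a lead is at most $4D+2$ letters longer than an earlier word of $\Sigma$. All other splitters below have length $\lambda^{O(1)}$ regardless of $\Sigma$. So the words of $\Sigma$ stay short.

### 4.2 Learning a chart

We need a birthday bound for two lists of different sizes.

**Lemma 3.** *Let $q,q'$ be positive integers with $qq'\ge B$. Draw lists $P,P'$ of $Lq$ and $Lq'$ random cube words, for a suitable $L=\lambda^{O(1)}$. With probability at least $1-\delta/\lambda^c$, every word $g$ of length at most $2D+1$ that is not far satisfies $upg=up'$ for some $p\in P$ and $p'\in P'$.*

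*Proof.* Fix such a $g$. The measure $\min(\nu,\nu g)$ has mass at least $1/2$ and at most $B$ points in its support. Points of mass at least $1/(4B)$ thus carry mass at least $1/4$. From these we can cut at least $B/2$ disjoint *cells*, each of mass $1/(4B)$ and each belonging to one point. We may regard a sample from either law as falling into each cell with probability $1/(4B)$.

Take $q$ samples from $\nu g$ and $q'$ from $\nu$. Let $Z$ count the pairs, one from each list, that share a cell. Then $\mathbb EZ\ge qq'/(32B)\ge1/32$, and
$$\mathbb EZ^2\le(\mathbb EZ)^2+\mathbb EZ+\frac{q+q'}{4B}\,\mathbb EZ\le17(\mathbb EZ)^2+\mathbb EZ .$$
So $Z>0$ with probability at least $1/49$. Repeat $L$ times, and sum over the at most $(2k+1)^{2D+1}$ words $g$. □

**Definition 6 (Chart).** A *chart* is a set $Y$ of words, called *nodes*, with the following properties.

1. $\varepsilon\in Y$, and no other node meets $C$.
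2. For every node $y$ and letter $a$, there are a specified node $y'$ and cube words $p,p'$ such that
$$x\,ya=x\,p^{-1}p'\,y'\qquad\text{for all }x\in C. \tag{2}$$

**Lemma 4.** *With $f(n,m)\lambda^{O(1)}$ letters the learner finds a short splitter, a lead, or a chart.*

*Proof.* We use one of two rules to decide whether a word $w$ of length at most $D+1$ *matches* a word $y$ of length at most $D$.

- If $m^2\le\sqrt{mn}$, then $w$ matches $y$ when $uwy^{-1}\in C$.
- Otherwise, draw $P,P'$ as in Lemma 3 with $q=q'=\lceil\sqrt B\rceil$. Then $w$ matches $y$ when $upw=up'y$ for some $p\in P$ and $p'\in P'$.

Under either rule, a match implies that $wy^{-1}$ meets $C$, and the absence of a match implies that $wy^{-1}$ is novel.

Start with $Y=\{\varepsilon\}$, and process the pairs $(y,a)$ of a node and a letter in order of $|y|$. If $ya$ matches a present node, record one such node $y'$. If it matches none and $|ya|\le D$, add it to $Y$. If it matches none and $|ya|=D+1$, call it *open*. Stop early if $|Y|$ reaches $J$. By construction, $y_1y_2^{-1}$ is novel for any two distinct nodes $y_1,y_2$.

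The first rule makes at most $2kJ^2$ comparisons. The second records $O(L\sqrt B)$ names for each of $O(kJ)$ words. By (1) the costs are $m^2\lambda^{O(1)}$ and $\sqrt{mn}\,\lambda^{O(1)}$, respectively.

Suppose that $|Y|$ reaches $J$. Among the $J$ sets $Cy$, at most $|S|/|C|\le J/2$ are disjoint from all the others. Pick a random node $y_0$, and find by inspection whether $y_0y^{-1}$ meets $C$ for some node $y\ne y_0$. This yields a lead with probability at least $1/2$, and we repeat it as needed.

Otherwise the search has finished, and the learner makes three checks.

(i) Draw new lists as in Lemma 3, with $q=\lceil\sqrt{B/J}\rceil$ and $q'=\lceil\sqrt{BJ}\rceil$. For each recorded match put $g=yay'^{-1}$ and look for $p,p'$ with $upg=up'$. The states $up'$ are visited only once, so the total cost is $(Jq+q')\lambda^{O(1)}=(\sqrt n+m)\lambda^{O(1)}$.

If no pair is found for some $g$, then $g$ is far and hence a lead. Otherwise inspect all the words $pgp'^{-1}$. Each is closed at $u$, so it is a splitter or is closed on all of $C$. In the latter case $xpg=xp'$ for all $x\in C$, and replacing $x$ by $xp^{-1}$ gives (2). When $ya$ is itself a node, (2) holds with $y'=ya$ and $p=p'=\varepsilon$.

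(ii) Find by inspection whether a node other than $\varepsilon$ meets $C$. Such a node is a lead.

(iii) Suppose there is an open word $w$. There is a word $z$ with $|z|\le D$ and $uw=uz$. Apply (2) to the letters of $z$ in turn. After $i$ letters the current node has length at most $i$, so no open word is encountered. Thus $uw\in Cy$ for some node $y$, which the learner finds by trying all nodes. The word $wy^{-1}$ meets $C$. It is novel, because all nodes were present when $w$ was processed. So it is a lead.

If these checks produce neither a splitter nor a lead, then $Y$ is a chart. The inspections cost $m\lambda^{O(1)}$, and $m\le f(n,m)$. □

Given a chart and a word $z$, repeated use of (2) computes a node $y(z)$ and a word $\varphi(z)$ of length at most $2t|z|$ in the generators, such that
$$uz=u\,\varphi(z)\,y(z). \tag{3}$$
By the first property of a chart, $uz\in C$ iff $y(z)=\varepsilon$. Hence the generators act transitively on $C$. The same argument applies from every state of $C$, so this action has diameter at most $\Delta=2tD$.

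### 4.3 Learning the group

Assume that a chart has been found and $t\ge1$. A *lazy word* is a product of $\ell=\lceil2t(2\Delta+1)^2\ln(2n)\rceil$ independent factors. Each factor is empty with probability $1/2$, and is otherwise uniform among the $g_i^{\pm1}$.

To *sample a relation*, choose $q$ uniformly among the powers of two up to $2\sqrt n$, and run two lists of $q$ lazy words from $u$. Among the pairs $p,p'$ from the two lists with $up=up'$, choose one uniformly and return $pp'^{-1}$. If there is no such pair, return $\varepsilon$. The result is closed at $u$, and the cost is $\sqrt n\,\lambda^{O(1)}$.

**Lemma 5.** *Let $K$ be any group generated by $g_1,\dots,g_t$ through which their action on $C$ factors. If the stabilizer of $u$ in $K$ is nontrivial, then a sampled relation is nontrivial in $K$ with probability $\Omega(1/\log n)$.*

*Proof.* Let $p,p'$ be independent lazy words, and let $F$ be the law of $p$ in $K$. Put $\kappa=\Pr[up=up']\ge1/n$. In the $\ell^2$ norm, $\|F\|^2$ is the probability that $p=p'$ in $K$. We first show that
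$$\|F\|^2\le 2\kappa/3. \tag{4}$$

This is clear if $\|F\|^2\le1/(2n)$, so assume otherwise. Let $r_j$ be the return probability of the lazy walk on $K$ after $j$ steps, so that $r_{2\ell}=\|F\|^2$. The transition operator is positive semidefinite, so the ratios $r_{j+1}/r_j$ are nondecreasing. Hence
$$r_{2\ell+1}/r_{2\ell}\ge r_{2\ell}^{1/(2\ell)}\ge1-\frac{\ln(2n)}{2\ell}.$$
Writing $Fg$ and $gF$ for the translates of $F$, we have $r_{2\ell}-r_{2\ell+1}=\frac1{4t}\sum_i\|Fg_i-F\|^2$. It follows that $\|Fg_i-F\|\le\|F\|/(2\Delta+1)$. As $F$ is symmetric, the same bound holds for $\|g_iF-F\|$.

By Schreier's lemma, some $w\ne1$ in the stabilizer has length at most $2\Delta+1$. The triangle inequality gives $\|wF-F\|\le\|F\|$. So $\Pr[pp'^{-1}=w]=\langle wF,F\rangle\ge\|F\|^2/2$. This event implies $up=up'$, so $\kappa\ge\frac32\|F\|^2$. This proves (4).

With probability $\Omega(1/\log n)$ the chosen $q$ satisfies $1\le q^2\kappa<4$. Let $Z$ count the pairs with $up=up'$, and let $Z'$ count those among them with $p\neq p'$ in $K$. By (4), $\mathbb EZ'\ge1/3$. Also
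$$\mathbb EZ^2\le q^4\kappa^2+q^2\kappa+2q^3\kappa^{3/2}\le36 .$$
By the Cauchy–Schwarz inequality, the chosen pair is of the second kind with probability
$$\mathbb E[Z'/Z;\,Z>0]\ge\frac{(\mathbb EZ')^2}{\mathbb E[ZZ']}\ge\frac1{324}.\qquad\square$$

*Proof of Theorem 1.* In each round the learner applies Lemma 4. If it obtains a splitter or a lead, it processes it and begins a new round. If it obtains a chart, it samples $\lambda^{O(1)}$ relations and inspects them. If one is a splitter, it processes it and begins a new round. Otherwise it stops. (For $t=0$ it stops at once, since then $C=\{u\}$.)

By Lemma 2 there are $O(\lambda^2)$ rounds, each costing $f(n,m)\lambda^{O(1)}$ letters. Every experiment runs a short word from a panel entry, so the procedure works in both models.

It remains to recover the environment. Let $G$ be the permutation group that the generators induce on $C$. If $u$ had a nontrivial stabilizer in $G$, then Lemma 5 with $K=G$ would have produced a splitter. So $G$ acts regularly, and the sampled relations hold in $G$.

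Let $G'$ be a group of order at most $n$ with $t$ marked generators, and suppose that some relation of $G$ fails in $G'$. Let $K\le G\times G'$ be generated by the pairs of corresponding generators. It acts on $C$ through $G$, with a nontrivial stabilizer. By Lemma 5, each sampled relation fails in $G'$ with probability $\Omega(1/\log n)$.

There are at most $n^t\exp(O(\log^3n))$ marked groups $G'$, so $\lambda^{O(1)}$ samples exclude all of those in which a relation of $G$ fails. Every remaining one is a quotient of $G$. Thus $G$ is the largest marked group of order at most $n$ that satisfies the sampled relations, and the learner finds it by exhaustive search.

By (3), a word $z$ is closed at $u$ iff $y(z)=\varepsilon$ and $\varphi(z)=1$ in $G$. This yields the transition table. In the walk model, the walk that produced the panel locates $s_0$. □

### 4.4 Learning in the limit

The learners of [6] receive no parameters and need only converge. Theorem 1 carries over to this setting.

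**Corollary 1.** *For every $0<\delta\le 1/2$ there is a learner in the walk model, given only $A$, with the following property. On every group environment with at least two states, with probability at least $1-\delta$, all its conjectures after $\sigma f(n,m)\lambda^{O(1)}$ steps are correct. Here $n$, $m$ and $D$ are the true parameters.*

*Proof.* In stage $j$, run the learner of Theorem 1 from $s_0$ for every triple of powers of two whose bound is at most $2^j$ letters. There are $O(j^3)$ such triples. Keep the outputs that are group environments.

For any two tables kept so far that differ as marked environments, find a shortest word closed at the mark in exactly one. If it has length at most $2^j$, run it from $s_0$ and delete the table it refutes. Always conjecture the oldest surviving table.

With probability at least $1-\delta$, a correct table appears by the first stage that admits the rounded-up true parameters. It is never deleted. Any wrong table differs from it on a word of length at most $2D+1$. Indeed, either a Schreier generator of the true stabilizer is not closed in the wrong table, or that table is a proper quotient. In the second case it has diameter at most $D$, and one of its own Schreier generators serves. So all older wrong tables are deleted in the same stage. □

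## 5 Lower bounds

Fix a large constant $c$. Let $\mathcal C_{n,m}$ be the class of group environments with at most $n$ states, at most $m$ orbits, $\sigma\le2$, and $k,D\le c\log n$.

**Theorem 2.** *Let $n$ be large and $1\le m\le n$. A learner that identifies every member of $\mathcal C_{n,m}$ with probability at least $2/3$ needs, in the worst case,*

1. *$\Omega(\sqrt n+m)$ steps in either model;*
2. *$f(n,m)/(H\log n)^{O(1)}$ steps in the episodic model with horizon $H$.*

Together with Theorem 1 this gives the following.

**Corollary 2.** *Up to polylogarithmic factors, the optimal number of steps for $\mathcal C_{n,m}$ is $f(n,m)$ in the episodic model with any sufficiently large polylogarithmic horizon. The same holds in the walk model if $m\le n^{1/4}$.*

In the proofs we draw the environment at random and give its states random names. The learner then sees only which visited states coincide. By averaging we may fix its coins.

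### 5.1 Hard environments

Let $d=\lfloor\log_2n\rfloor$, and consider the Cayley graph of $\mathbb Z_2^{d+1}/\{0,z\}$ with the standard generators, for a random $z\ne0$. Different $z$ give non-isomorphic members of $\mathcal C_{n,1}$. Allow the learner to query arbitrary vectors. Its queries follow a fixed sequence until two of them differ by $z$. So $T$ queries succeed with probability at most $(T^2+1)/(2^{d+1}-1)$. This is the classical bound for Simon's problem, and it gives $\Omega(\sqrt n)$.

For the other bounds we may decrease $m$ and $n$ by constant factors. So assume that $m$ is even and $n=mN$, where $N=1$ or $N=p(p-1)/2$ for a prime $p\equiv3\pmod4$.

Let $\Gamma$ be the trivial group in the first case. In the second, let it be the group of maps $x\mapsto ax+b$ on $\mathbb F_p$ with $a$ a nonzero square. It is generated by two elements. Its order $N$ is odd, so squaring is a bijection. Every nontrivial element has a centralizer of order at most $p\le2\sqrt N$. For uniform $\xi\in\Gamma$ and fixed $g,g'$ we therefore have
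$$\Pr[\xi g\xi=g']=\frac1N,\qquad\text{and}\qquad\Pr[\xi^{-1}g\xi=g']\le\frac2{\sqrt N}\ \text{ if }g\ne1. \tag{5}$$

Take $k=\lceil c_0\log n\rceil$ actions, for a large constant $c_0$. For each action $a$, choose a uniformly random perfect matching of a set $V$ of $m$ *vertices*. Give each edge an independent uniform *voltage* in $\Gamma$, which is inverted when the edge is reversed. The states are $\Gamma\times V$. If the $a$-edge leads from $v$ to $v'$ with voltage $\xi$, put $(g,v)a=(g\xi,v')$. The actions are involutions, so words need no inverse letters. We call the graph on $V$ the *base graph*.

**Lemma 6.** *With probability $1-o(1)$ this environment belongs to $\mathcal C_{n,m}$. For any fixed set of $n^m$ tables, it is isomorphic to one of them with probability $o(1)$.*

*Proof.* The actions are independent symmetric permutation matrices. On vectors orthogonal to the constants, their mean has only the eigenvalues $0$ and $-1/(m-1)$. We argue as in [2]. By the matrix Hoeffding inequality, their average has second eigenvalue at most $1/2$ with probability $1-o(1)$. Then the diameter is $O(\log n)$. Left multiplication by $\Gamma$ gives automorphisms, so there are at most $m$ orbits.

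There are $((m-1)!!\,N^{m/2})^k\ge(n/e)^{km/2}$ equally likely outcomes. An isomorphism onto a fixed table is determined by the images of the $m$ states $(1,v)$ and by the automorphisms corresponding to two generators of $\Gamma$. The isomorphism in turn determines the outcome. So each table is isomorphic to at most $n^{m+2}$ outcomes. □

In $m$ steps there are at most $m^m$ patterns of coincidences. So Lemma 6 completes the proof of the first assertion of Theorem 2.

### 5.2 Exposing edges

To *expose* an edge is to learn its ends and its voltage. If at most $m/8$ edges are exposed, then an unexposed $a$-edge at $v$ has any given other end with probability at most $2/m$, and its voltage is uniform. We use this in the following form.

> **(E)** Condition on a set $R$ of edges. Fix a word $w$ with $|R|+|w|\le m/8$, a position $i$, and vertices $v,v'$. The probability that $w$ leads from $v$ to $v'$, with its $i$-th edge outside $R$ and used only once, is at most $2/m$. For two given states in place of $v,v'$, it is at most $2/n$.

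To see this, expose the path forward from its start and backward from its end, up to position $i$. On the stated event, the $i$-th edge is still unexposed and its other end is forced. For states, its voltage is forced too.

A path is *simple* if it repeats no vertex of $V$. A *fork at $v$* is a pair of nonempty words with different first letters whose paths from $v$ are simple and which lead from $(1,v)$ to the same state.

Put $b=c_1H^2\log n$ for a large constant $c_1$. Call the environment *good* if the following hold.

- (G1) Each word of length at most $2H$ traces a simple cycle from fewer than $b$ vertices.
- (G2) For each set $W$ of $q\ge1$ words of length at most $H$, fewer than $b(q+mq^2/n)$ vertices carry a fork made of two words of $W$.

**Lemma 7.** *The environment is good with probability $1-o(1)$.*

*Proof.* Fix $W$ and put $M=b(q+mq^2/n)$. We may assume $M\le m$. Let $j=\lfloor M/(16H)\rfloor$. If $M$ vertices carry forks, we can greedily choose forks at vertices $v_1<\dots<v_j$ such that no $v_i$ lies on an earlier fork.

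For a fixed choice of vertices and words, expose the forks in order. The first edge of one branch at $v_i$ lies neither on the other branch nor on an earlier fork. By (E), each fork has conditional probability at most $2/n$. So $W$ violates (G2) with probability at most
$$\binom mj q^{2j}\left(\frac2n\right)^j\le\left(\frac{2emq^2}{jn}\right)^j\le2^{-j}.$$
There are at most $(k+1)^{Hq}\le2^{j/2}$ sets of size $q$, and the sum over $q$ is $o(1)$.

For (G1), the same argument with $j=\lfloor b/(16H)\rfloor$ gives the bound $\binom mj(2/m)^j\le2^{-j}$ for each of at most $(k+1)^{2H}$ words. □

In the rest of the proof, $X\lesssim X'$ means $X\le(H\log n)^{O(1)}X'$.

A *lollipop* is a simple, possibly empty path, called the *stem*, followed by a simple cycle that shares no edge with it.

> **(L)** Let $m\ge48H$. Condition on a set $R$ of at most $m/16$ edges that is contained in some good environment. Fix a vertex $v$, a stem word of length at most $H$, and a cycle word of length at most $2H$. If the first edge from $v$ is outside $R$, then these words trace a lollipop with probability $\lesssim1/m$.

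If the cycle has an edge outside $R$, expose the stem and apply (E) to the cycle. Otherwise, by (G1), the stem must end at one of fewer than $b$ vertices determined by $R$, and we apply (E) to the stem.

### 5.3 Learning from short episodes

We now prove the second assertion of Theorem 2. Let $\Lambda=(H\log n)^{c_2}$ for a large constant $c_2$. In view of the first assertion, it suffices to show that a learner with
$$1\le T\le\min\{m^2,m\sqrt N\}/\Lambda \tag{6}$$
steps succeeds with probability $o(1)$. Put $h=\lfloor m/(48H)\rfloor$ and $\theta=TH/h$. By (6) we have $m\ge\sqrt\Lambda$, so $h\ge\log n$.

We strengthen the learner by letting it choose its initial states by their coordinates in $\Gamma\times V$. A *query* is then a state together with a word of length at most $H$. The word is empty, or the query extends an earlier one by one letter. The answer says which earlier queries have the same endpoint. We may assume that queries are distinct and that no word has two equal consecutive letters.

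A referee publishes a growing set $R$ of edges with their voltages. Edges outside $R$ are *hidden*. Follow a query for as long as its edges lie in $R$. The state reached, together with the remaining word, is its *address*. If the remaining word is empty, the query is *located*. The remaining path is its *blind path*. The first vertex and letter of a nonempty blind path form its *gate*.

The referee maintains two invariants, both of which survive any enlargement of $R$.

- (I1) All answered queries have simple blind paths.
- (I2) Two answered queries have the same endpoint iff they have the same address.

For a new query $x$, the referee performs three tests in order.

- (a) As long as $x$ shares its gate with more than $\theta$ earlier queries, publish the edge at that gate.
- (b) If the blind path of $x$ is not simple, publish it.
- (c) If an earlier query $x'$ has the same endpoint as $x$ but a different address, publish the blind paths of $x$ and of the first such $x'$.

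The invariants then hold with $x$ included, so $R$ determines the answer.

A publication in (b) or (c) is an *accident*, and we stop at the $h$-th accident. Each publication in (a) shortens more than $\theta$ addresses, so there are at most $TH/\theta=h$ of them. Hence $|R|\le h+2Hh\le m/16$ throughout.

A *history* is the record of the referee's publications up to some test. It determines the learner's behaviour. It is *feasible* if it occurs in some good environment. Suppose a feasible history with published set $R$ has reached a test (b) or (c). The *risk* of this test is
$$\sum_{R'}\Pr[\text{the environment contains }R'\mid\text{it contains }R],$$
where $R'$ runs over the results of feasible accidents at this test. We condition only on $R$ here, and not on the absence of earlier coincidences.

*Claim 1.* Along any feasible history, the risks sum to at most $h/10$.

*Proof of Claim 1.* A blind path that is not simple begins with a lollipop, whose words can be chosen in at most $H^2$ ways. By (L), the tests (b) contribute $\lesssim T/m$ in total.

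For test (c), fix an earlier query $x'$ whose address differs from that of $x$. In a feasible accident, both blind paths are simple and end at the same state. Different realizations of the two paths are disjoint events. We distinguish four cases.

*Case 1: some hidden edge lies on only one of the paths.* Expose the other path and apply (E). The probability is $\lesssim1/n$.

In the remaining cases, both paths contain the same nonempty set of hidden edges. We first bound the probability of this in the base graph, ignoring voltages.

- Suppose the gates are equal. The two words differ, because one word cannot take two different states to the same state. The paths therefore contain a lollipop whose stem is their common prefix. By (L), the probability is $\lesssim1/m$.
- Suppose the gates differ. The paths then start at different vertices $v,v'$, since a simple path has only one edge at its start. The first path must visit $v'$, which by (E) has probability $\lesssim1/m$.
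- Suppose the gates differ and every hidden edge is crossed in the same direction by both paths. The first path reaches $v'$ before using the first edge of the second path, and conversely. Fix the two positions where this happens, and expose both segments backward up to their first edges. These two edges are distinct and still unexposed, and their other ends are forced. The probability is $\lesssim1/m^2$.

*Case 2: some hidden edge is crossed in opposite directions.* Condition on the base graph and on all other voltages. Equality of the endpoints is an equation $\xi g\xi=g'$ in the voltage $\xi$ of this edge. By (5), this case has probability $\lesssim1/(mN)=1/n$.

*Case 3: all directions agree, and the paths enter some hidden edge from different states.* These two states do not depend on the voltage $\xi$ of that edge. Equality of the endpoints is an equation $\xi^{-1}g\xi=g'$ with $g\ne1$. Apply (5) and sum over the at most $H$ edges. The probability is $\lesssim1/(m\sqrt N)$ for the at most $\theta$ queries $x'$ that share the gate of $x$. It is $\lesssim1/(m^2\sqrt N)$ for the others.

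*Case 4: the paths enter every hidden edge from the same state.* Take the last hidden edge of $x$. The prefixes of $x$ and $x'$ that end just before it are answered queries with the same endpoint. By (I2) they have the same address. So the blind paths start at the same state, and all their hidden edges lie in their common prefix. After this prefix they form a fork whose edges all lie in $R$.

The learner can design such coincidences, so we count them over the whole history. Group the answered queries into *clusters* by their endpoints. Say that a cluster $U$ is *tried at* a vertex $v$ in the present test if $x=jw$ and some earlier query is $j'w'$, where $j,j'\in U$ are not located and $w,w'$ form a fork at $v$ inside $R$.

If the endpoint of $U$ lies over $v$, such a trial causes an accident, after which $U$ is located. So a feasible accident in Case 4 belongs to a pair $(U,v)$ that is tried for the first time. The new edges it publishes are those of the blind path of $U$, which is simple and ends at $v$. By (E), each pair $(U,v)$ thus contributes at most $2/m$ over the whole history.

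Let $W_U$ be the set of words by which queries of the history extend members of $U$. Then $\sum_U|W_U|\le(H+1)T$. The history occurs in a good environment, so by (G2) the number of pairs ever tried is at most
$$\sum_U b\left(|W_U|+\frac{m|W_U|^2}n\right)\lesssim T+\frac{mT^2}n .$$

Adding all contributions, and using $\theta\lesssim T/m$, the total risk is
$$\lesssim\frac Tm+\frac{T^2}n+\frac{T^2}{m^2\sqrt N}.$$
By (6), each term is at most $m/\Lambda$. For large $c_2$ the total is at most $h/10$. □ *Claim 1.*

*Claim 2.* The probability that the environment is good and $h$ accidents occur is $o(1)$.

*Proof of Claim 2.* Give a feasible history with published set $R$, with $i$ accidents and with total risk $\rho$ the weight
$$\Pr[\text{the environment contains }R]\cdot2^ie^{-2\rho}.$$
A test (a) divides this weight among its outcomes. A test with risk $\rho'$ multiplies the total weight of the feasible continuations by at most $(1+2\rho')e^{-2\rho'}\le1$. So the feasible histories that end with the $h$-th accident have total weight at most 1.

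A history can occur only if the environment contains its published set. By Claim 1, the probability in question is at most $2^{-h}e^{h/5}=o(1)$. □ *Claim 2.*

By Lemma 7 and Claim 2, the learner finishes before the $h$-th accident with probability $1-o(1)$. Its output is then determined by the history. A history lists at most $m/16$ edges with their voltages and times of publication, and each entry has at most $n^5$ possible values. So there are at most $n^m$ possible outputs. By Lemma 6, the learner succeeds with probability $o(1)$. This completes the proof of Theorem 2. □

### 5.4 Environments without group structure

Symmetry and small diameter alone do not suffice for fast learning.

**Theorem 3.** *For infinitely many $n$ there is a class of environments, not group environments, with $n$ states, two actions, $O(\log n)$ orbits and directed diameter $O(\log^2n)$, on which identification with probability $2/3$ needs $\Omega(n/\log n)$ steps in the walk model.*

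*Proof.* Let $N=2^r$, and let the states be $\mathbb Z_N\times\{0,\dots,3r-1\}$, with $s_0=(0,0)$. Choose a random password $z\in\{0,1\}^{2r}$.

- For $i<2r$, action $z_{i+1}$ leads from $(g,i)$ to $(g+1,i+1)$. The other action leads to $(g+1,0)$.
- For $i=2r+j$, action 0 leads to $(g+2^j,0)$. Action 1 leads to $(g,i+1)$, or to $(g,0)$ if $j=r-1$.

Translations of $\mathbb Z_N$ are automorphisms, so there are at most $3r$ orbits. A passage from level 0 through the password and back can add $2r$ or any $2r+2^j$ to $g$. So $r$ passages reach every $g$, and the diameter is $O(r^2)$.

Level 0 consists of the states of in-degree greater than one. The password is the only word of length $2r$ that leaves level 0 and does not return to it. Hence different passwords give non-isomorphic environments.

Until the learner's actions contain $z$ as a consecutive block, every step increases $g$ by one. In fewer than $N$ steps it then sees only new names, so it follows a fixed sequence of actions and gives a fixed output. This sequence contains $z$ with probability at most $N/2^{2r}=1/N$. The fixed output is correct with probability at most $2^{-2r}$. Since $n=3rN$, the theorem follows. □

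## 6 Conclusions

For group environments with few actions, small diameter and short action cycles, learning time does scale with structure, even when the input representation hides that structure. It is at most $\sqrt n+\min\{m^2,\sqrt{mn}\}$ up to the factor in Theorem 1, and this is the right order for episodes of polylogarithmic length.

We have not shown that the bound is optimal for one unbounded walk when $m$ is much larger than $n^{1/4}$. Extending our argument would require control of long words in random permutations, a difficulty also met in [8]. It also remains to determine the exact dependence on the diameter, and whether the exhaustive search at the end of Theorem 1 can be avoided.
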